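# AN ASYMPTOTICALLY MAJORIZING COVARIANCE ESTIMATOR FOR LOG-CONCAVE DISTRIBUTIONS, AND ITS APPLICATIONS TO ROUNDING AND SKETCHING

Claude

*Autonomous unpublished manuscript*

We study the worst-case probability of approximating $\Sigma+\lambda I$ within a ratio $\kappa$ in all directions, given $n$ independent samples from an unknown log-concave distribution with covariance $\Sigma$. The ambient dimension is unrestricted. The effective dimension $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$ is at most $d$, where $n\to\infty$ and $d/n\to\gamma\in(0,1)$. We show that there is a sharp threshold $\kappa^*(\gamma)$, given by an explicit differential equation. One estimator, which is told only $\lambda$, succeeds with probability tending to 1 for every $\gamma$ and every $\kappa>\kappa^*(\gamma)$. Below the threshold every estimator has worst-case success probability $e^{-\Omega(d^2)}$, even on uniform distributions over ellipsoids. The sample covariance misses the threshold for every $\gamma$, by a quadratic margin as $\gamma\to1$.

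For each fixed $\kappa>1$ this determines, within a factor $1+o(1)$, the number of independent random points needed to round a high-dimensional convex body. It does the same for the number of rows in an oblivious linear sketch from which a tall matrix can be preconditioned.

*Mathematics Subject Classification (2020):* 62C20, 62H12, 60B20, 52A23, 68W20

## 1. Introduction

A randomized approximation algorithm is judged by how often it misses a set tolerance on its worst input. Schulman and Vazirani [23] proposed that estimators be judged in the same way. They called an estimator *majorizing* if it is the best one for all tolerances at once, and proved that the sample mean is majorizing for the location of a Gaussian. Their main open question was whether this notion, and their averaging method, could establish optimality for other families.

The distributions that algorithms sample are seldom Gaussian, and the quantity wanted is often a matrix. Volume algorithms *round* a convex body by estimating its covariance from random points [13]. Least squares solvers estimate $A^TA+\lambda I$ from random combinations of the rows of $A$, and use the estimate as a preconditioner [20, 2]. In both cases the estimate must be correct up to a given factor in every direction, and the usual choice is the sample covariance. We ask what the best estimator is, and how many samples it needs.

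We answer this for the family of all log-concave distributions, in the limit where the sample size is proportional to the effective dimension. The family is nonparametric, and the number of samples may be far smaller than the number of coordinates. Even so, it has an estimator that is asymptotically optimal for all tolerances and all effective dimensions simultaneously. The hardest members of the family are Gaussians and ellipsoids.

## 2. The model and our results

For positive definite matrices, write $A\approx_\kappa B$ if $\kappa^{-1/2}B\preceq A\preceq\kappa^{1/2}B$. Up to scaling, this is approximation within $1\pm\varepsilon$, where $\kappa=(1+\varepsilon)/(1-\varepsilon)$. The relation is preserved by inversion, by congruence, and by passing to principal submatrices.

A distribution on $\mathbb R^D$ with covariance $\Sigma$ has *effective dimension*
$$d_\lambda=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}$$
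at level $\lambda\ge0$. When $\lambda=0$ we require $\Sigma$ to be nonsingular, so that $d_0=D$. An *estimator* $S$, possibly randomized, maps $n$ independent samples to a matrix. Its *$\kappa$-quality* on a family of distributions is
$$Q_S^\kappa=\inf\Pr(S\approx_\kappa\Sigma+\lambda I),$$
where the infimum is over the family.

**Definition 1.** For $0<\gamma<1$ let $\omega=\gamma/(1-\gamma)$, and let $f$ be the solution on $[0,\omega]$ of
$$f'(s)=\sqrt{\frac{f(s)^2-s}{(1+s)(1+2s)}},\qquad f(\omega)=\sqrt\omega. \tag{1}$$
Put $\rho(\gamma)=f(0)$ and
$$\kappa^*(\gamma)=\left(\frac{1+\rho(\gamma)}{1-\rho(\gamma)}\right)^2 .$$

Our main result is the following pair of theorems.

**Theorem 2.** *There is an estimator $T$, whose only input besides the samples is $\lambda$, with the following property. Let $n\to\infty$ and $d/n\to\gamma\in(0,1)$, and fix $\kappa>\kappa^*(\gamma)$. Then $Q_T^\kappa\to1$ on the family of all log-concave distributions on $\mathbb R^D$ with $d_\lambda\le d$. The convergence is uniform in $D$ and in $\lambda\ge0$. The mean need not be known.*

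**Theorem 3.** *Let $n\to\infty$ and $d/n\to\gamma\in(0,1)$, and fix $\kappa<\kappa^*(\gamma)$. There is a $c>0$ such that, for large $n$ and all $\lambda\geq 0$, every estimator $S$ has $Q_S^\kappa\le e^{-cd^2}$ on the centered Gaussians in $\mathbb R^d$. The same holds on the uniform distributions over centered ellipsoids in $\mathbb R^d$.*

Thus $T$ is *asymptotically majorizing*: on the family of Theorem 2 with $D\ge d$, it satisfies $Q_T^\kappa\ge Q_S^\kappa-o(1)$ for every $S$, every $\gamma$ and every $\kappa\neq\kappa^*(\gamma)$. For any fixed slack in $\gamma$ and $\kappa$, our construction uses a number of arithmetic operations polynomial in $n$ and $D$.

**Proposition 4.** *The function $\kappa^*$ is a continuous increasing bijection from $(0,1)$ to $(1,\infty)$, and $\rho(\gamma)<\sqrt\gamma$ for all $\gamma$. As $\gamma\to0$, $\rho=\sqrt\gamma\,(1-\gamma/6+O(\gamma^2))$. As $\gamma\to1$,*
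$$\kappa^*(\gamma)\sim\frac{4(1+\sqrt2)^{2\sqrt2}}{1-\gamma}.$$

For Gaussians this order of growth persists down to $n=d$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds for the centered Gaussians in $\mathbb R^d$, with $\lambda=0$ and any $n\ge d\ge2$. Quality $3/4$ is attainable at $\kappa=Cn/(n-d+1)$, and is not attainable at any $\kappa<cn/(n-d+1)$.*

### The sample covariance

Kannan, Lovász and Simonovits [13] asked how many points make the sample covariance of a convex body accurate. Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1] proved that $O(d)$ suffice. Chafaï and Tikhomirov [5], extending the theorem of Bai and Yin [3], showed that for isotropic log-concave samples the extreme eigenvalues tend to $(1\pm\sqrt\gamma)^2$.

The best multiple of the sample covariance therefore attains the ratio $(1+\sqrt\gamma)^2/(1-\sqrt\gamma)^2$. By Proposition 4 this is nearly optimal for small $\gamma$, but never optimal. As $\gamma\to1$ it grows like $16/(1-\gamma)^2$. At $n=d$ the Gaussian sample covariance gives a ratio of order $d^2$ [8], whereas Theorem 5 gives order $d$.

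### James–Stein

James and Stein [12] improved on the sample covariance by reweighting the columns of its Cholesky factor. Their estimator is minimax for Gaussians under an averaged (entropy) loss, by the invariance principle of Hunt, Stein and Kiefer [14]. We use their form of estimator, with different weights, as a subroutine. For condition number loss, Donoho and Ghorbani [7] found the optimal equivariant estimator when the data are Gaussian and $\Sigma$ differs from the identity in bounded rank.

### Effective dimension

Sketches whose size is governed by $d_\lambda$ are known [2], with unspecified constants. To remove the ambient dimension at no cost in the constant, we average inverses over random compressions. That device is due to Marzetta, Tucci and Simon [19], and its equivalence to ridge regularization is studied in [17]. Other borrowed ideas are credited where they are used.

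### Conventions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ except with probability $2e^{-t^2/2}$. By Jensen's inequality and Gaussian concentration, the upper bound survives if some entries are set to zero.

We also use standard facts about log-concave laws (see [18]). They are closed under linear maps and convolution. Their moments are comparable. In one dimension, unit variance forces density at most 1.

## 3. Rounding a convex body and sketching a matrix

Let $\gamma(\kappa)$ be the inverse of the function $\kappa^*$. To *$\kappa$-round* a convex body is to find a linear map under which its covariance becomes $\approx_\kappa I$. This is the same as finding an $S\approx_\kappa\Sigma$. Theorems 2 and 3 therefore give:

**Corollary 6.** *Fix $\kappa>1$. As $d\to\infty$, the number of independent uniform points necessary and sufficient to $\kappa$-round every convex body in $\mathbb R^d$ with probability $3/4$ is $(1+o(1))\,d/\gamma(\kappa)$.*

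An *oblivious linear sketch* of an $N\times D$ matrix $A$ is a product $\Pi A$, where $\Pi$ is a random $n\times N$ matrix chosen without regard to $A$. A decoder sees $\Pi$ and $\Pi A$, and succeeds if it outputs a matrix $\approx_\kappa A^TA+\lambda I$. Lower bounds for subspace embeddings [21] concern the particular output $(\Pi A)^T\Pi A$. We allow any decoder.

**Corollary 7.** *Let $n\to\infty$ and $d/n\to\gamma\in(0,1)$. If $\kappa>\kappa^*(\gamma)$, some sketch and decoder succeed with probability $1-o(1)$ on every $A$ for which $A^TA$ has effective dimension at most $d$. If $\kappa<\kappa^*(\gamma)$ and $N/d\to\infty$, every sketch and decoder succeed with probability $o(1)$ on some $N\times d$ matrix.*

**Proof.** For a standard Gaussian $\Pi$, the rows of $\Pi A$ are independent samples from $\mathcal N(0,A^TA)$. So Theorem 2 gives the first claim.

For the second, let $A=N^{-1/2}\Gamma\Sigma^{1/2}$, with $\Gamma$ a standard Gaussian $N\times d$ matrix. Then $A^TA\approx_{1+o(1)}\Sigma$ with probability $1-o(1)$, uniformly in $\Sigma$. Write $\Pi=KO$, where $O$ has $n$ orthonormal rows. The rows of $\sqrt N\,OA$ are $n$ independent samples from $\mathcal N(0,\Sigma)$, and they are independent of $\Pi$. An estimator holding such samples can therefore simulate the decoder. Apply Theorem 3 with a ratio between $\kappa$ and $\kappa^*$. ∎

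The standard bound for preconditioned conjugate gradients contracts the error by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per step. For $\lambda=0$ the usual Gaussian sketch makes this factor $\sqrt\gamma$ [20]. Corollary 7 shows that the best possible value is $\rho(\gamma)$.

## 4. Reduction of the Gaussian case to a staircase matrix

Let $Z$ be a standard Gaussian $d\times n$ matrix, $n\ge d$. Write $ZZ^T/n=\Theta\Theta^T$, with $\Theta$ lower triangular and positive on the diagonal. By Bartlett's decomposition, the entries of $\sqrt n\,\Theta$ are independent, with law $\chi_{n-i+1}$ at $(i,i)$ and $\mathcal N(0,1)$ below the diagonal. Moreover $O=\Theta^{-1}Z$ is independent of $\Theta$. The problem is governed by the product in the *reverse* order,
$$M=\Theta^T\Theta .$$

The next lemma is the averaging argument of [23, 14], with intervals replaced by large sets of triangular matrices.

**Lemma 8.** *For samples from $\mathcal N(0,\Sigma)$, every estimator $S$ and every $a>0$,*
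$$\inf_{\Sigma\succeq aI}\Pr(S\approx_\kappa\Sigma)\le\sup_{B\succ0}\Pr(M\approx_\kappa B).$$
*If $Y$ is the Cholesky factor of $\frac1n\sum x_jx_j^T$, then $\Pr(YB^{-1}Y^T\approx_\kappa\Sigma)=\Pr(M\approx_\kappa B)$ for every $\Sigma$.*

**Proof.** Let $L$ be the Cholesky factor of $\Sigma$. The data are $LZ=YO$, where $Y=L\Theta$, and $\Sigma=YM^{-1}Y^T$. So $S\approx_\kappa\Sigma$ if and only if $M\approx_\kappa Y^TS^{-1}Y$. This proves the second assertion.

The lower triangular matrices with positive diagonal form a solvable, hence amenable, group. Fix $\varepsilon>0$ and a compact set that contains $\Theta$ with probability $1-\varepsilon$. By Følner's condition there is a compact set $F$, of positive right Haar measure, with $|F\theta\,\triangle\,F|\le\varepsilon|F|$ for all $\theta$ in the first set. After multiplying $F$ by a scalar, we have $LL^T\succeq aI$ for all $L\in F$.

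Pick $L$ uniformly from $F$. Then $(Y,O,\Theta)$ is within total variation distance $2\varepsilon$ of an independent triple. The matrix $Y^TS^{-1}Y$ depends only on $Y$, $O$ and the coins of $S$. Hence the average success probability is at most $\sup_B\Pr(M\approx_\kappa B)+2\varepsilon$. ∎

The law of $M$ is a Riesz distribution [11]. We use its representation by a Gaussian staircase.

**Lemma 9.** *The matrix $nM$ is distributed as $G^TG$, where column $i$ of $G$ consists of $h_i=n+d+1-2i$ independent standard Gaussians followed by zeros.*

**Proof.** Apply Gram–Schmidt from the last column to the first. Column $i$ is standard Gaussian in a space $\mathbb R^{h_i}$ that contains the $d-i$ later columns. Its coordinates along their orthonormal basis are independent standard Gaussians. Its residual has length $\chi_{h_i-(d-i)}=\chi_{n-i+1}$. So $G$ is a matrix with orthonormal columns times a copy of $\sqrt n\,\Theta$. ∎

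Now let $d/n\to\gamma$, fix $m$, and put $\tau=\gamma/m$. Split the columns into consecutive blocks $I_1,\dots,I_m$ of nearly equal size. Let $\Pi_k$ be the coordinate projection onto $I_k$, and let $E_k=\Pi_1+\dots+\Pi_k$. Using fresh Gaussians, lengthen each column of $G$ to the height of the first column in its block. Call the result $G_m$. Then
$$M_m:=\frac1nG_m^TG_m=\frac1n\sum_{k=1}^mE_k\Gamma_k^T\Gamma_kE_k ,$$
where the $\Gamma_k$ are independent standard Gaussian matrices with $(\nu_k+o(1))n$ rows. Here $\nu_k=2\tau$ for $k<m$, and $\nu_m=1-\gamma+2\tau$.

The entries added to block $k$ occupy at most $2|I_k|$ rows, and different blocks use different rows. So, except with exponentially small probability, $\|G-G_m\|\le3\sqrt{n/m}$ and $\|G\|,\|G_m\|\le3\sqrt n$. Therefore, for some $c=c(m,\gamma)>0$,
$$\Pr(\|M-M_m\|>\varepsilon_m)\le e^{-cn},\qquad\varepsilon_m=18/\sqrt m. \tag{2}$$

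## 5. The threshold is the value of a variational problem

Call a function $z$ on $[0,\gamma]$ *admissible* if it is piecewise continuous, of one sign, bounded away from $0$ and $\infty$, and has $\int_0^\gamma z<1$. Define
$$V_z(t)=\frac1{1-\int_0^tz},\qquad b_z(t)=\frac1{z(t)}+(1-\gamma)V_z(\gamma)+2\int_t^\gamma V_z .$$
If $z$ takes the value $z_k$ on the $k$th of $m$ equal intervals, define also
$$q_k=\tau(z_1+\dots+z_k),\qquad\beta_k(z)=\frac1{z_k}+\sum_{l\ge k}\frac{\nu_l}{1-q_l}.$$
Since $V_z$ is monotone, for $t$ in the $k$th interval we have
$$b_z(t)\le\beta_k(z)\ \text{ if }z>0,\qquad b_z(t)\ge\beta_k(z)-2\tau\ \text{ if }z<0. \tag{3}$$

We will see that a positive $z$ gives an upper bound on $M_m$, and a negative $z$ a lower bound. The expressions $\beta_k$ are those in the edge formulas of Lehner [16] and of Parmaksiz and van Handel [22]; we derive directly the forms that we need. This section determines how close together the two bounds can be brought.

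**Lemma 10.** (a) *If $z^+>0>z^-$ are admissible, $\kappa\geq1$, and $b_{z^+}\le\kappa b_{z^-}$ on $[0,\gamma]$, then $\kappa\ge\kappa^*$.*

(b) *There are continuous admissible functions $z^+>0>z^-$ with $b_{z^+}=\kappa^*b_{z^-}$.*

**Proof.** *The equation.* Solve (1) backward from $\omega$, taking the positive part under the root. At any zero of $f^2-s$, the derivative of $f^2-s$ is $-1$. Hence $f^2>s$ on $[0,\omega)$, and $f>0$. The right side of (1) increases with $f$, so the distance between two solutions cannot grow as $s$ decreases. This gives uniqueness. The function $P=\sqrt{1+2s}$ satisfies the same differential equation, which is locally Lipschitz around it. So $f<P$, and $0<\rho<1$.

*A potential function.* Put
$$p=\frac{df}{dP}=\sqrt{\frac{f^2-s}{1+s}}\in[0,1),\qquad\alpha_1=\frac{P-f}2,\qquad\alpha_2=\frac{P+f}2,$$
$$r=\frac{\alpha_2(1+p)}{\alpha_1(1-p)},\qquad\varphi=\alpha_2^2-r\alpha_1^2.$$
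We have $1-p^2=4\alpha_1\alpha_2/(1+s)$ and $1+p^2=(1+f^2)/(1+s)$. Therefore
$$\varphi\,(1-1/r)=\alpha_1^2+\alpha_2^2-2\alpha_1\alpha_2\frac{1+p^2}{1-p^2}=s .$$
Also $\alpha_2\,d\alpha_2=r\alpha_1\,d\alpha_1$, so $d\varphi=-\alpha_1^2\,dr$. Together these give $ds=(\alpha_2^2/r^2-\alpha_1^2)\,dr$, and the coefficient is negative for $s<\omega$. Thus $r$ decreases strictly, from $\kappa^*$ at $s=0$ to the value $r_e=(P+f)/(P-f)$ at $s=\omega$.

Regard $\varphi$ as a function of $r$ on $[r_e,\kappa^*]$. Extend it to $(1,r_e]$ by
$$\varphi=\frac{\omega r}{r-1},\qquad\alpha_1=\frac{\sqrt\omega}{r-1},\qquad\alpha_2=r\alpha_1.$$
The two definitions agree at $r_e$, and on the extension $\alpha_1+\alpha_2\ge\sqrt{1+2\omega}$. So throughout $(1,\kappa^*]$,
$$\varphi'=-\alpha_1^2,\quad\varphi=\alpha_2^2-r\alpha_1^2,\quad(1-1/r)\varphi\le\omega,\quad(\alpha_1+\alpha_2)^2\ge1+2(1-1/r)\varphi. \tag{4}$$
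The last inequality is an equality on $[r_e,\kappa^*]$. Finally, $\varphi(\kappa^*)=0$ and $\varphi>0$ elsewhere.

*Part* (a). Suppose $\kappa\le\kappa^*$. Let $v=V_{z^+}$ and $w=\kappa V_{z^-}$, and let $a=v'/v>0$ and $e=-w'/w>0$. The hypothesis reads
$$\frac va+\frac we\le g,\qquad\text{where } g(t)=(1-\gamma)(w-v)(\gamma)+2\int_t^\gamma(w-v). \tag{5}$$
In particular $g(\gamma)>0$. So $r=w/v$ decreases from $\kappa$ and stays above 1. Let $\psi=g\,\varphi(r)/w$. By (5), $g/w\ge1/(ar)+1/e$. The Cauchy–Schwarz inequality and (4) now give
$$\psi'=\frac gw\,(ar\alpha_1^2+e\alpha_2^2)-2(1-1/r)\varphi\ \ge\ (\alpha_1+\alpha_2)^2-2(1-1/r)\varphi\ \ge\ 1. \tag{6}$$
But $\psi(\gamma)=(1-\gamma)(1-1/r)\varphi\le(1-\gamma)\omega=\gamma$. Hence $\psi(0)\le0$, which forces $\kappa=\kappa^*$. It also forces equality in (6), and so $ar\alpha_1=e\alpha_2$.

*Part* (b). Start from $v=1$, $w=\kappa^*$, $g=g_0>0$, and solve
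$$v'=av,\quad w'=-ew,\quad g'=-2(w-v),\qquad a=\frac{v(\alpha_1+\alpha_2)}{g\alpha_1},\quad e=\frac{w(\alpha_1+\alpha_2)}{g\alpha_2},$$
with the $\alpha_i$ evaluated at $r=w/v$. Take $r$ as the independent variable. Then the derivatives of $\log v$ and $\log g$ are continuous functions of $r$ alone, and $-dt/dr$ is $g/v$ times a positive continuous function of $r$. So $r$ reaches $r_e$ at a finite time proportional to $g_0$. Choose $g_0$ to make this time $\gamma$.

Along this solution $v/a+w/e=g$, and (6) holds with equality. Hence $\psi(\gamma)=\gamma$, which says that $g(\gamma)=(1-\gamma)(w-v)(\gamma)$. So (5) holds with equality. Take $z^+=v'/v^2$ and $z^-=\kappa^*w'/w^2$. ∎

**Proof of Proposition 4.** If $\omega<\omega'$, the solution for $\omega'$ takes a value in $(\sqrt\omega,\sqrt{\omega'}\,]$ at $s=\omega$. As $s$ decreases from there, the two solutions neither separate further nor merge. So $\rho$ is continuous and strictly increasing.

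The choices $V_{z^\pm}=1\pm t/\sqrt\gamma$ give $b_{z^\pm}=(1\pm\sqrt\gamma)^2$, so $\rho\le\sqrt\gamma$. Equality would require $ar\alpha_1=e\alpha_2$ at $t=0$, that is, $e=\sqrt{\kappa^*}\,a$. But for these choices $a=e$ at $t=0$.

For small $\omega$, the bound $f^2-s\le\omega-s$ gives $\sqrt\omega-f\le(\omega-s)^{3/2}$, and then $f^2-s=(\omega-s)(1-O(\omega))$. Integrating (1) yields $\rho=\sqrt\omega-\frac23\omega^{3/2}+O(\omega^{5/2})$, which is the stated expansion.

For $\gamma\to1$, put $y=f/P$ and $c=2P^2/(1+P^2)\in[1,2)$. Then $p^2=1-c(1-y^2)$, and
$$P\frac{dy}{dP}=p-y=-\frac{(c-1)(1-y^2)}{y+p}.$$
Since $(y+p)/(1-y^2)=1/(1-y)-c/(1+p)$, integration gives
$$\log\frac{P+1/P}2=\log\frac{1-y}{1-\rho}-\int_y^\rho\frac{c\,dy}{1+p}.$$
At $s=\omega$ we have $P^2=(1+\gamma)/(1-\gamma)\to\infty$ and $y\to1/\sqrt2$. The integrand is bounded, so $\rho\to1$. The same identity then shows that $P\to\infty$ at each fixed $y\in(1/\sqrt2,1)$. By dominated convergence, the integral at $s=\omega$ tends to
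$$\int_{1/\sqrt2}^1\frac{2\,dy}{1+\sqrt{2y^2-1}}=(\sqrt2-1)\log(1+\sqrt2).$$
Hence $1-\rho\sim(1+\sqrt2)^{-\sqrt2}\sqrt{1-\gamma}$, and $\kappa^*\sim4/(1-\rho)^2$. ∎

## 6. No estimator improves on the threshold

We need the resolvent equations of $M_m$. Their derivation is standard [24].

**Lemma 11.** *Let $\Delta=\sum\delta_k\Pi_k$, with coefficients that converge as $n\to\infty$. Suppose that the measures $\phi\mapsto|I_k|^{-1}\,\mathbb E\operatorname{tr}\Pi_k\phi(M_m-\Delta)$ converge weakly to probability measures $\mu_k$. Put $z_k(\zeta)=\int(\zeta-x)^{-1}d\mu_k(x)$. Then for nonreal $\zeta$,*
$$\beta_k(z(\zeta))=\zeta+\lim\delta_k .$$

**Proof.** Write $M_m=\sum y_jy_j^T$, where $y_j\sim\mathcal N(0,E_l/n)$ if it comes from a row of $\Gamma_l$. Let $R=(\zeta+\Delta-M_m)^{-1}$, and let $R_j$ be the same matrix with $y_j$ omitted. The Sherman–Morrison formula gives $(1+y_j^TRy_j)(1-y_j^TR_jy_j)=1$, and
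$$(\zeta+\delta_k)\operatorname{tr}\Pi_kR-|I_k|=\sum_j(y_j^T\Pi_kR_jy_j)(1+y_j^TRy_j).$$
The matrix $R-R_j$ has rank one and bounded norm. By the Efron–Stein inequality, $\operatorname{tr}\Pi_kR/n$ therefore has variance $O(1/n)$. Since $y_j$ is independent of $R_j$, it follows that $y_j^T\Pi_kR_jy_j\to\tau z_k\mathbf 1_{k\le l}$ and $y_j^TR_jy_j\to q_l$ in $L^2$.

The factor $1+y_j^TRy_j$ has bounded moments. So $q_l\ne1$, and the factor tends to $1/(1-q_l)$. Taking expectations and dividing by $|I_k|$ gives $(\zeta+\lim\delta_k)z_k-1=z_k\sum_{l\ge k}\nu_l/(1-q_l)$. ∎

**Proof of Theorem 3.** We first show that for every $\kappa<\kappa^*$ there is a $c>0$ such that, for large $n$,
$$\sup_B\Pr(B\preceq M\preceq\kappa B)\le e^{-cd^2}. \tag{7}$$
Suppose instead that, along a subsequence, some $B$ achieves probability $e^{-o(d^2)}$.

Let $G'$ be a staircase matrix nearest to $G$, in Frobenius norm, among those with $B\preceq G'^TG'/n\preceq\kappa B$. Gaussian concentration gives $\mathbb E\|G-G'\|_F^2=o(d^2)$. The trace norm of $M-G'^TG'/n$ is at most
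$$\|G-G'\|_F\,(2\|G\|_F+\|G-G'\|_F)/n,$$
and this has expectation $o(d)$. Together with (2), we get for each fixed $m$
$$\mathbb E\operatorname{tr}(M_m-\kappa B-\varepsilon_m)_++\mathbb E\operatorname{tr}(B-\varepsilon_m-M_m)_+=o(d). \tag{8}$$

The left side of (8) is convex in $B$. It is unchanged when $B$ is conjugated by an orthogonal matrix that preserves the blocks. Averaging over these matrices, we may assume that $B=\sum b_k\Pi_k$. The $b_k$ are nonnegative, and are bounded because of the second term in (8). Pass to a subsequence along which they converge, as do the measures of Lemma 11 for the two choices of $\Delta$ below. From now on $b_k$ denotes the limit.

First take $\Delta=\kappa B+\varepsilon_m$. By (8), each $\mu_k$ is supported on $(-\infty,0]$. So on $(0,\infty)$ the $z_k$ are positive and decrease to 0. By continuity, Lemma 11 holds at every $\zeta>0$ with $q_m(\zeta)<1$. There is no $\zeta_0>0$ with $q_m(\zeta_0)=1$, since $\beta_k$ would then tend to infinity as $\zeta\downarrow\zeta_0$. Thus $z^+=z(\varepsilon_m)$ is admissible and positive, with $\beta_k(z^+)=\kappa b_k+2\varepsilon_m$.

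Next take $\Delta=B-\varepsilon_m$. Now each $\mu_k$ is supported on $[0,\infty)$. So $z^-=z(-\varepsilon_m)$ is negative, with $\beta_k(z^-)=b_k-2\varepsilon_m$.

By (3), $b_{z^+}\le\kappa b_{z^-}+O(m^{-1/2})$. Since $b_{z^+}\ge1-\gamma$, this gives $b_{z^+}\le(\kappa+O(m^{-1/2}))\,b_{z^-}$. For large $m$ this contradicts Lemma 10(a), and (7) follows.

Now choose $\kappa'\in(\kappa,\kappa^*)$. If $a$ is large compared with $\lambda$ and $\Sigma\succeq aI$, then $S\approx_\kappa\Sigma+\lambda I$ implies $S\approx_{\kappa'}\Sigma$. Lemma 8 and (7) prove the claim for Gaussians.

The uniform distribution on the ball of radius $\sqrt{d+2}$ has covariance $I$. By Stirling's formula, its density is at most $C\sqrt d$ times the standard Gaussian density. The same holds after any invertible linear map. So replacing Gaussians by ellipsoids multiplies the success probability by at most $(C\sqrt d)^n=e^{o(d^2)}$. ∎

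## 7. Attaining the threshold for the Gaussian distribution

**Lemma 12.** *For $\kappa>\kappa^*(\gamma)$ there are $m$ and $b_1,\dots,b_m>0$ such that, when $d/n\to\gamma$, the matrix $B=\sum b_k\Pi_k$ satisfies $\Pr(M\approx_\kappa B)\ge1-e^{-cn}$ for some $c>0$ and all large $n$.*

**Proof.** We use the Slepian–Gordon comparison [9], in the manner of [25]. Let $\Gamma$ be a standard Gaussian matrix, and let $g,h$ be independent standard Gaussian vectors of matching sizes. For a linear map $E$ and a continuous function $\psi$,
$$\Pr\big(\exists x:|\Gamma Ex|^2>\psi(x)\big)\le2\Pr\big(\exists x:(|g||Ex|+\langle h,Ex\rangle)_+^2>\psi(x)\big),$$
and the same holds with $<$ in both events. (One compares $\langle\Gamma Ex,y\rangle+g_0|Ex|$ with $|Ex|\langle g,y\rangle+\langle h,Ex\rangle$ over unit vectors $y$, at thresholds $\sqrt{\psi(x)}$, and conditions on the sign of the scalar Gaussian $g_0$.)

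Apply this to $\Gamma_1,\dots,\Gamma_m$ in turn, conditioning each time on all other variables. At the cost of a factor $2^m$ in probability, $x^TM_mx$ is replaced by
$$\sum_k\big(n^{-1/2}|g_k||E_kx|+\langle u_k,x\rangle\big)_+^2,\qquad u_k\sim\mathcal N(0,E_k/n)\ \text{independent}. \tag{9}$$

Let $z$ be an admissible step function, and let $Z=\sum|z_k|\Pi_k$. With exponentially small deviation probabilities, $|g_k|^2/n\to\nu_k$, and the Gram matrix of the vectors $Z^{1/2}u_k/\sqrt{|q_k|}$ tends to the identity. The latter gives
$$\sum_k u_ku_k^T/|q_k|\preceq(1+o(1))Z^{-1}.$$
For $a\ge0$ and real $y$, the quantity $(a+y)_+^2$ is at most $a^2/(1-q)+y^2/q$ when $0<q<1$. It is at least this expression when $q<0$. Insert these bounds in (9), with $q=q_k$. For admissible step functions $z^+>0>z^-$ and any $\varepsilon>0$, we obtain
$$\sum\beta_k(z^-)\Pi_k-\varepsilon\ \preceq\ M_m\ \preceq\ \sum\beta_k(z^+)\Pi_k+\varepsilon$$
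except with exponentially small probability.

Take for $z^\pm$ the interval averages of the pair in Lemma 10(b). As $m\to\infty$, $\beta_k(z^+)-\kappa^*\beta_k(z^-)\to0$ uniformly in $k$, while $\beta_k(z^+)\ge1-\gamma$. Put $b_k=\beta_k(z^+)/\sqrt{\kappa^*}$, take $m$ large and $\varepsilon$ small, and use (2). ∎

## 8. Log-concave samples inherit the spectral gaps of Gaussian samples

The staircase representation is special to Gaussians. We pass to other distributions by a general comparison theorem.

Write $X\prec a$ if $\|X\|_{L^q}=O(d^\varepsilon a)$ for all fixed $q\ge1$ and $\varepsilon>0$. Call an event *negligible* if its probability is smaller than every power of $d$. Call a random vector $\xi\in\mathbb R^d$ *regular* if $\mathbb E\xi\xi^T=I$ and, uniformly over deterministic matrices $A$,
$$\xi^TA\xi-\operatorname{tr}A\prec\|A\|_F. \tag{10}$$

Klartag [15] proved that every isotropic log-concave $\xi$ satisfies $\operatorname{Var}\phi(\xi)\le C\log d\;\mathbb E|\nabla\phi(\xi)|^2$. Applying this to signed powers of $\phi$ minus its median gives
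$$\|\phi-\mathbb E\phi\|_{L^q}\le C_q\sqrt{\log d}\,\|\nabla\phi\|_{L^q}\qquad(q\ge2).$$
Since $\|\,|A\xi|\,\|_{L^q}\le C_q\|A\|_F$, the vector $\xi$ is regular. So is $(1,\xi)\in\mathbb R^{d+1}$. The constants do not depend on the law of $\xi$.

**Theorem 13.** *Fix an invertible real symmetric $m\times m$ matrix $C$ and a number $K_0$. Let $n=\Theta(d)$ and $p=O(d)$. Let $A_1,\dots,A_m$ be real $p\times d$ matrices of norm at most 1, and let $H_0$ be real symmetric. Put*
$$U(\xi)=n^{-1/2}[A_1\xi,\dots,A_m\xi],\qquad H_j=H_0+\sum_{i\le j}U(\xi_i)CU(\xi_i)^T.$$
*Suppose that for independent standard Gaussian $\xi_i$, both $\|H_n^{-1}\|$ and $\|H_{n+1}^{-1}\|$ are at most $K_0$ with probability $1-O(1/d)$. Then for independent copies $\xi_i$ of a regular vector, and $\eta=d^{-1/5}$,*
$$\Pr(H_n\text{ has an eigenvalue in }[-\eta,\eta])\le d^{-3/10+o(1)},$$
*uniformly in $H_0$ and the $A_k$.*

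We use Lindeberg's replacement method, and detect eigenvalues through a moment of the resolvent as in [4]. The summands here have norm of order 1, so they are not small perturbations. We must therefore also keep track of the stability of each update.

**Proof.** For a real symmetric $H$, let $R=(H-i\eta)^{-1}$ and
$$\Phi(H)=\frac1d\operatorname{tr}|R|^6,\qquad\Xi(H)_{ab}=\frac1n\operatorname{tr}A_a^TRA_b,\qquad\Psi=(\Phi,\Xi).$$
Let $H_+=H+UCU^T$, where $U=U(\xi)$ for a fresh regular vector $\xi$. The Woodbury identity gives
$$R_+=R-RUKU^TR,\qquad K=(C^{-1}+U^TRU)^{-1}=C-CU^TR_+UC. \tag{11}$$
The matrix $U^TRU$ has mean $\Xi(H)$. By (10), $U^TRU-\Xi(H)\prec\|R\|_F/d=O(d^{-1/2}/\eta)$.

Let $\mathcal K(L)$ be the compact set of pairs $(\phi,X)$ for which $|\phi|$, $\|X\|$ and $\|(C^{-1}+X)^{-1}\|$ are all at most $L$. For Gaussian samples there is a constant $L$ such that $\Psi(H_n)\in\mathcal K(L)$ with probability $1-O(1/d)$. Indeed, the first two bounds follow from the hypothesis on $H_n$. The third follows from the hypothesis on $H_{n+1}$ and the second formula for $K$ in (11).

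Fix a smooth function $\chi$, with $0\le\chi\le1$, that equals 1 on $\mathcal K(L)$ and vanishes outside $\mathcal K(2L)$. We claim that, uniformly over deterministic $H$,
$$\mathbb E\,\chi(\Psi(H_+))=c(H)+O(d^{-13/10+o(1)}), \tag{12}$$
where $c(H)$ does not depend on the law of $\xi$.

Given (12), replace the $n$ Gaussian samples by regular ones, one at a time. This shows that $\mathbb E\chi(\Psi(H_n))\ge1-d^{-3/10+o(1)}$. An eigenvalue in $[-\eta,\eta]$ makes $\Phi\ge d^{1/5}/8$, and hence $\chi=0$. So the theorem follows from (12).

To prove (12), note that $R_+-R$ has rank at most $m$ and norm at most $2/\eta$. Hence $\Xi(H_+)-\Xi(H)=O(1/(d\eta))$. By interlacing of singular values, $\Phi(H)\le\Phi(H_+)+md^{1/5}$. Unless $\chi(\Psi(H_+))$ vanishes for every value of $\xi$, we therefore have
$$\|(C^{-1}+\Xi(H))^{-1}\|\le3L,\qquad\Phi(H)=O(d^{1/5}).$$
Then $\|K\|\le4L$ outside a negligible event. There are two cases.

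*Case (i): $\Phi(H)>3L$.* Outside that event, the Schatten 6-norm of $R_+-R$ is at most
$$4L\|RU\|_F^2\prec\|R\|_F^2/d=O(\Phi^{1/3}).$$
The Schatten 6-norm of $R$ is $(d\Phi)^{1/6}$, which is larger by a power of $d$. So $\Phi(H_+)>2L$ outside a negligible event, and (12) holds with $c(H)=0$.

*Case (ii): $\Phi(H)\le3L$.* Now $\operatorname{tr}|R|^j=O(d)$ for $j\le6$, and each further power costs at most a factor $1/\eta$. Call $U^TR^a\bar R^bU$ a *form of degree* $a+b$. By (10), the means and fluctuations of forms obey the following bounds.

| degree | $\le3$ | $4$ | $5,6$ | $7$ |
|---|---|---|---|---|
| mean, $O(\cdot)$ | $1$ | $1$ | $1$ | $1/\eta$ |
| fluctuation, $\prec$ | $d^{-1/2}$ | $d^{-1/2}/\eta$ | $1$ | $1/\eta$ |

Substitute (11) into $\operatorname{tr}(R_+\bar R_+)^3$. Then $d\,(\Phi(H_+)-\Phi(H))$ is a signed sum of boundedly many traces of products. In each product, factors $K$ or $\bar K$ alternate with forms of degrees $j_1,\dots,j_s\ge2$, where $\sum(j_i-1)=6$. Either $s=1$ and the degree is 7, or all degrees are at most 6 and at most one of them exceeds 4.

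Outside a negligible event, $K$ equals $(C^{-1}+\Xi(H))^{-1}$, plus a term linear in $U^TRU-\Xi(H)\prec d^{-1/2}$, plus a remainder $\prec1/d$. Expand each product around the means. The constant term does not depend on the law of $\xi$. The linear terms have mean zero and are $\prec1/\eta$. Every other term contains two fluctuations or the remainder of $K$, and by the table it is $\prec d^{-1/2}/\eta$.

The same expansion applies to
$$n\,(\Xi(H_+)-\Xi(H))_{ab}=-\operatorname{tr}\big(K\,U^TRA_bA_a^TRU\big),$$
because $RA_bA_a^TR$ has trace norm $O(d)$ and Frobenius norm $O(\sqrt d)$. Negligible events do not affect these moment bounds, since $\Psi$ is bounded by a power of $d$. We conclude that
$$\Psi(H_+)=\Psi_0+(\ell+\ell')/d,\qquad\mathbb E\ell=0,\quad\ell\prec1/\eta,\quad\ell'\prec d^{-1/2}/\eta,$$
where $\Psi_0$ depends only on $H$. Taylor's theorem gives (12) with $c(H)=\chi(\Psi_0)$. The error is at most $d^{o(1)}(d^{-3/2}/\eta+d^{-2}/\eta^2)$. ∎

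From now on let $Y$ be the Cholesky factor of the centered sample covariance $\frac1n\sum(x_j-\bar x)(x_j-\bar x)^T$.

**Proposition 14.** *Let $d/n\to\gamma$ and $\kappa>\kappa^*(\gamma)$. There is a diagonal matrix $B$, with entries from a fixed finite set of positive numbers, such that $T_0=YB^{-1}Y^T$ satisfies $T_0\approx_\kappa\Sigma$ with probability $1-o(1)$. This holds uniformly over log-concave distributions on $\mathbb R^d$ with nonsingular covariance.*

**Proof.** Take $B$ from Lemma 12, for a ratio $\kappa_1\in(\kappa^*,\kappa)$. Let $W=\frac1n\sum\xi_j\xi_j^T$ for a regular vector $\xi$.

Apply Theorem 13 to $W-xI$, for each $x$ in an $\eta$-net of $[0,c_0]$, where $c_0=(1-\sqrt\gamma)^2/2$. A union bound shows that $W\succeq c_0I$ with probability $1-d^{-1/10+o(1)}$.

Let $\Theta$ be the Cholesky factor of $W$. Let $J_k$ be the inclusion of the coordinates $I_1\cup\dots\cup I_k$, and put $c_k=b_k-b_{k+1}$, with $b_{m+1}=0$. Since $\Theta$ is triangular,
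$$F:=\Theta^{-T}B\Theta^{-1}=\sum_kc_kJ_k(J_k^TWJ_k)^{-1}J_k^T .$$
Discard the indices with $c_k=0$, and linearize, as in [10]:
$$H(x)=\begin{pmatrix}-xI&J\\J^T&-\bigoplus_kc_k^{-1}J_k^TWJ_k\end{pmatrix},\qquad J=[J_1,\dots,J_m].$$
This matrix has the form required by Theorem 13, with $C=-\operatorname{diag}(1/c_k)$. The Schur complement of its lower right block is $F-xI$.

Let $\mathcal X$ be the set of $x\in[0,\|B\|/c_0]$ that lie outside $(\kappa^{-1/2},\kappa^{1/2})$. For Gaussian samples, $F$ has the same eigenvalues as $BM^{-1}$. So Lemma 12 and the block inversion formula bound $\|H(x)^{-1}\|$ by a constant on $\mathcal X$, except with exponentially small probability. This is true with $n$ and with $n+1$ samples.

If $F$ has an eigenvalue within $\eta$ of $x$, then $H(x)$ is within $\eta$ of a singular matrix. Theorem 13 and a union bound over an $\eta$-net of $\mathcal X$ therefore show that, for regular samples, $F$ has no eigenvalue in $\mathcal X$ with probability $1-o(1)$. Since $0\preceq F\preceq\|B\|W^{-1}$, we get $F\approx_\kappa I$.

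Finally write $x_j=\mathbb Ex_j+L\xi_j$, where $L$ is the Cholesky factor of $\Sigma$, so that $\xi_j$ is isotropic and log-concave. Apply the above to the vectors $(1,\xi_j)\in\mathbb R^{d+1}$, and delete the first row and column of $B$. The lower right $d\times d$ block of $F$ is then $L^TY^{-T}BY^{-1}L=L^TT_0^{-1}L$. ∎

## 9. One estimator for every dimension

We need two more facts about the whitened sample.

**Lemma 15.** *Let $W$ be the centered sample covariance of $n$ isotropic log-concave samples in $\mathbb R^d$, where $d/n\to\gamma\in(0,1)$. Uniformly over such distributions and over unit vectors $u$,*

(a) $\mathbb E\|W^{-1}\|^4=O(1)$;

(b) $\mathbb E\,|u^TW^{-1}u-1/(1-\gamma)|\to0$.

**Proof.** (a) Let $0<\varepsilon<1$. If $|u|\ge1/2$, then $\langle\xi_j,u\rangle$ has density at most 2. The event $u^TWu\le4\varepsilon^2$ confines the $n-1$ differences $\langle\xi_j-\xi_1,u\rangle$ to an ellipsoid of volume at most $(C\varepsilon)^{n-1}$. So its probability is at most $(2C\varepsilon)^{n-1}$.

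Choose $a>0$ with $(1+a)\gamma<1-2a$. Suppose that $W$ has a unit eigenvector $u_0$ with eigenvalue at most $\varepsilon^2$, and that $\operatorname{tr}W\le\varepsilon^{-2a}d$. By Markov's inequality, at least half of the ball of radius $\varepsilon^{1+a}/2$ about $u_0$ satisfies $u^TWu\le4\varepsilon^2$. Compare this with the expected volume of such points in the shell $1/2\le|u|\le2$. The supposition then has probability at most
$$2\,(4/\varepsilon^{1+a})^d(2C\varepsilon)^{n-1}\le(C'\varepsilon^a)^n .$$
All moments of $\operatorname{tr}W/d$ are bounded. Hence $\Pr(\|W^{-1}\|\ge\varepsilon^{-2})=O(\varepsilon^{10})$ for large $n$, which gives (a).

(b) Let $\tilde\xi_j=(1,\xi_j)$ and $\tilde W=\frac1n\sum\tilde\xi_j\tilde\xi_j^T$, so that $W^{-1}$ is a block of $\tilde W^{-1}$. Fix $\mu>0$. Let $R=(\tilde W+\mu)^{-1}$, and let $R_1$ omit the first sample. For a unit vector $u\in\mathbb R^{d+1}$, this omission changes $u^TRu$ by at most $(u^TR_1\tilde\xi_1)^2/n$. By the Efron–Stein inequality, $u^TRu$ and $\operatorname{tr}R/d$ have variance $o(1)$. With $g=\mathbb E\operatorname{tr}R/(d+1)$, (10) gives
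$$1-\mu\,\mathbb Eu^TRu=\mathbb E\,\frac{(u^T\tilde\xi_1)(\tilde\xi_1^TR_1u)}{1+\tilde\xi_1^TR_1\tilde\xi_1/n}=\frac{\mathbb Eu^TRu}{1+\gamma g}+o(1).$$
Average this over an orthonormal basis. We find that $g$, and then $u^TRu$, tends to the positive root of $1/g=\mu+1/(1+\gamma g)$. This root tends to $1/(1-\gamma)$ as $\mu\to0$. Since $\tilde W\succeq c_0I$ with probability $1-o(1)$, we get convergence in probability. Part (a) upgrades it to convergence in $L^1$. ∎

**Proof of Theorem 2.** Fix a small $\delta$ with $1/\delta$ an integer. We construct an estimator $T^\delta$ that attains the ratio $\kappa^*(d_\lambda/n+3\delta)+2\delta$ with probability $1-o(1)$. This will hold uniformly over $D$, $\lambda$ and all log-concave distributions with $d_\lambda\le(1-4\delta)n$. Since $\kappa^*$ is continuous and increasing, letting $\delta$ tend to 0 slowly enough with $n$ then gives $T$.

For $1\le j<1/\delta$, put $k_j=\lceil j\delta n\rceil$ and $\kappa_j=\kappa^*(j\delta)+\delta$. Let $j_0$ be the least $j$ with $j\delta\ge d_\lambda/n+2\delta$. It suffices to attain the ratio $\kappa_j+o(1)$ for some $j\le j_0$.

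If $\lambda=0$, then $j_0$ is known. Pad the samples to dimension $k_{j_0}$ with independent Gaussian coordinates, apply Proposition 14, and take a principal submatrix. Otherwise rescale so that $\lambda=1$, and put $s=\delta n$.

**Algorithm which computes $T^\delta$.** For $j=1,2,\dots,1/\delta-1$, with $k=k_j$:

1. Draw a standard Gaussian $D\times k$ matrix $\Omega$ and standard Gaussian vectors $g_i\in\mathbb R^k$. Form the compressed samples $\Omega^Tx_i+\sqrt s\,g_i$.
2. Compute their centered sample covariance $W_\Omega$, and the estimate $T_\Omega$ of Proposition 14 for the ratio $\kappa_j$.
3. Set $\hat t=(1-k/n)\operatorname{tr}W_\Omega^{-1}$. If $\hat t<1$, go on to the next $j$.
4. Repeat steps 1 and 2 independently $nD^2$ times, on the same data. Let $\Lambda$ be the average of the matrices $\Omega T_\Omega^{-1}\Omega^T$.
5. Output $\Lambda^{-1}+(1-1/\hat t\,)I$ and stop.

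If no $j$ passes step 3, output $I$.

Fix $j$. Given $\Omega$, the compressed samples are independent and log-concave, with covariance $A=\Omega^T\Sigma\Omega+sI$. Let $t=\mathbb E\operatorname{tr}A^{-1}$, and note that $t\le k/s=O(1)$. None of the estimates below depends on $D$.

*The effect of compression.* We may assume that $\Sigma=\operatorname{diag}(\sigma_i)$. Let $\omega_i$ be the rows of $\Omega$. Put $A_i=A-\sigma_i\omega_i\omega_i^T$ and $y_i=\omega_i^TA_i^{-1}\omega_i$. Then
$$\omega_i^TA^{-1}\omega_i=\frac{y_i}{1+\sigma_iy_i},\qquad k=s\operatorname{tr}A^{-1}+\sum_i\frac{\sigma_iy_i}{1+\sigma_iy_i}, \tag{13}$$
and
$$0\le\operatorname{tr}A_i^{-1}-\operatorname{tr}A^{-1}\le\frac1s\cdot\frac{\sigma_iy_i}{1+\sigma_iy_i}.$$
The Efron–Stein inequality and (13) give $\operatorname{Var}\operatorname{tr}A^{-1}\le k/s^2$. Given $A_i$, the variable $y_i$ has mean $\operatorname{tr}A_i^{-1}$ and variance at most $2k/s^2$. Hence $y_i-t\to0$ in $L^2$, uniformly in $i$.

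By Lemma 15(b), $\hat t/\operatorname{tr}A^{-1}\to1$ in probability. So $\hat t-t\to0$ in probability.

*The algorithm stops by stage $j_0$.* Let $t'=t+1/s$, so that $\mathbb Ey_i\le t'$. Jensen's inequality in (13) gives
$$k\le st'+\sum_i\frac{\sigma_it'}{1+\sigma_it'}\le\max(1,t')\,(s+d_\lambda).$$
At $j=j_0$ we have $k\ge(1+\delta)(s+d_\lambda)$. So $t'\ge1+\delta$, and $\hat t\ge1$ with probability $1-o(1)$.

*The output is correct.* A stage with $t<1/2$ passes step 3 with probability $o(1)$, so assume $t\ge1/2$. By sign symmetry, $\mathbb E\,\Omega A^{-1}\Omega^T$ is diagonal. The function $\phi(y)=y/(1+\sigma y)$ satisfies $|\phi(y)/\phi(t)-1|\le|y/t-1|$ for every $\sigma\ge0$. So (13) gives
$$\mathbb E\,\Omega A^{-1}\Omega^T\approx_{1+o(1)}(\Sigma+I/t)^{-1}. \tag{14}$$

For $u\in\mathbb R^D$ let $Z_u=u^T\Omega A^{-1}\Omega^Tu$. We can write $u=\Sigma^{1/2}u_1+u_2$ with $|u_1|^2+|u_2|^2=u^T(\Sigma+I)^{-1}u$. Then $\sqrt{Z_u}\le|u_1|+|\Omega^Tu_2|/\sqrt s$, and therefore
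$$\|Z_u\|_{L^2}\le C_\delta\,u^T(\Sigma+I)^{-1}u\le2C_\delta\,u^T(\Sigma+I/t)^{-1}u. \tag{15}$$

Let $\Delta\ge0$ be the least number for which
$$(\kappa_j^{-1/2}-\Delta)A^{-1}\preceq T_\Omega^{-1}\preceq(\kappa_j^{1/2}+\Delta)A^{-1}.$$
Given $\Omega$, Proposition 14 shows that $\Delta=0$ with probability $1-o(1)$, and Lemma 15(a) bounds the fourth moment of $\Delta$. So $\mathbb E(\Delta^2\mid\Omega)=o(1)$, uniformly in $\Omega$.

Let $X$ denote the data and let $\bar\Lambda=\mathbb E(\Lambda\mid X)$. For every $u$, the distance from $u^T\bar\Lambda u$ to the interval $[\kappa_j^{-1/2}\mathbb EZ_u,\ \kappa_j^{1/2}\mathbb EZ_u]$ is at most
$$\mathbb E(\Delta Z_u\mid X)\le\mathbb E(\Delta^2\mid X)^{1/2}\,\|Z_u\|_{L^2}.$$
The first factor on the right does not depend on $u$, and tends to 0 in probability. By (14) and (15), $\bar\Lambda\approx_{\kappa_j+o(1)}(\Sigma+I/t)^{-1}$ with probability $1-o(1)$.

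Multiply each term of the average $\Lambda$ on both sides by $(\Sigma+I/t)^{1/2}$. By (15) and the bound on $\mathbb E(\Delta^2\mid\Omega)$, the trace of the result has second moment $O(D^2)$. The same is then true of its Frobenius norm. Given $X$, the $nD^2$ terms are independent. So after the same multiplication, $\Lambda-\bar\Lambda$ has mean square Frobenius norm $O(1/n)$.

Thus $\Lambda^{-1}\approx_{\kappa_j+o(1)}\Sigma+I/t$ with probability $1-o(1)$. Step 5 adds a nonnegative multiple of the identity, with coefficient $1-1/t+o(1)$. So the output is $\approx_{\kappa_j+o(1)}\Sigma+I$. A union bound over the stages completes the proof. ∎

## 10. The Gaussian case at every sample size

**Proof of Theorem 5.** Put $r=n-d+1$. In this proof we drop the normalization, and write $\Theta$ for $\sqrt n\,\Theta$ and $M$ for $nM$.

*Upper bound.* Let $e_i=n-i+1$. For $j\ge0$, let block $j$ consist of the indices $i\le d$ with $2^jr\le e_i<2^{j+1}r$. By Lemma 9, the diagonal block $M_{jj}$ is the Gram matrix of at most $2^jr$ Gaussian columns, each of height at most $2^{j+2}r$. So with probability $9/10$ we have $\|M_{jj}\|\le C2^jr$ for all $j$.

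The norm of $(M^{-1})_{jj}$ is at most $\sigma^{-2}$, where $\sigma$ is the least singular value of the first $i=n+1-2^jr$ rows of $Z$. For a standard Gaussian $i\times n$ matrix,
$$\Pr\left(\sigma\le\frac{n-i+1}{et\sqrt n}\right)\le t^{-(n-i+1)}$$
by [6]; the case $i=1$ is a chi-square estimate. Take $t=20$. With probability $9/10$, $\|(M^{-1})_{jj}\|\le Cn/(2^jr)^2$ for all $j$.

By the Cauchy–Schwarz inequality, a positive semidefinite matrix $A$ satisfies $A\preceq\bigoplus_j(\|A_{jj}\|/\pi_j)I$ whenever the $\pi_j$ are positive and $\sum\pi_j\le1$. Apply this to $M$ and to $M^{-1}$, with $\pi_j=2^{-j/2}/4$. For $B=\operatorname{diag}(e_i^{3/2}r^{-1/2})$, we get
$$\frac r{C'n}B\preceq M\preceq C'B$$
with probability at least $4/5$. The second part of Lemma 8, applied to a multiple of $B$, supplies the estimator.

*Lower bound.* Let $M'=\Theta'^T\Theta'$ be an independent copy of $M$. By Lemma 8, quality $3/4$ implies $\Pr(M\preceq\kappa M')\ge9/16$. This is the event $\|\Theta\Theta'^{-1}\|^2\le\kappa$.

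Let $\Theta'_0$ be the leading $(d-1)\times(d-1)$ block of $\Theta'$. The first $d-1$ entries of the last row of $\Theta\Theta'^{-1}$ form the vector $(g-v)^T\Theta_0'^{-1}$. Here $g$ is the standard Gaussian part of the last row of $\Theta$, and it is independent of $(v,\Theta_0')$. By Anderson's inequality, the probability above is at most $\Pr(|g^T\Theta_0'^{-1}|^2\le\kappa)$.

By rotation invariance, $|g^T\Theta_0'^{-1}|^2$ is distributed as Hotelling's statistic $g^T(\Theta_0'\Theta_0'^T)^{-1}g$. That is a ratio $\chi^2_{d-1}/\chi^2_{r+1}$ of independent variables. Hence $\kappa\ge c'(d-1)/(r+1)$. Since also $\kappa\ge1$ and $n=d-1+r$, we get $\kappa\ge cn/r$. ∎

## 11. Discussion

The optimality proved here is asymptotic, whereas the sample mean in [23] is optimal at every sample size. We have not determined the behavior at $\kappa=\kappa^*$.

We conjecture that the constant $4(1+\sqrt2)^{2\sqrt2}$ remains correct for all log-concave distributions whenever $1\ll n-d\ll d$. In that range we have established only the order of magnitude, and only for Gaussians. In particular, do $d+1$ random points suffice to $O(d)$-round every convex body?

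Our samples are independent. In a volume algorithm they come from a Markov chain, and the true cost is the number of steps. It would be interesting to find the optimal estimator, in probability, that uses the whole trajectory.
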